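\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hK}{\widehat K}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\DeclareMathOperator{\NB}{NB}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Robust multiplex matched filters:\\ arbitrary topologies and a sharp computational threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a noisy multiplex template can be located in a larger multiplex background in polynomial time. The two underlying graphs are deterministic, of at least polylogarithmic degree, and constrained only through their degrees. Only the assignment of edges to channels is random, and an adversary may then make a number of edits proportional to the size of the template. We identify a signal strength $\theta$, the $\chi^2$-information carried by one edge times a ratio of degrees. If $\theta>1$, a semidefinite matched filter recovers all but an arbitrarily small fraction of the template without seeds. For Erd\H{o}s--R\'enyi channels with correlations $\rho_s$, a template on $m$ vertices and a background on $n$ vertices, $\theta\sim(m/n)\sum_s\rho_s^2$. When these channels are sparse and $\theta<1$, we prove that adding a vanishing fraction of random edges defeats all low-degree tests. In the low-degree framework, the threshold $\theta=1$ is therefore sharp.
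\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Multiplex graphs, graph matching, adversarial errors, semidefinite programming, low-degree polynomials}

\section{Introduction and Background}

Many networks record several kinds of relation on one vertex set. Examples are chemical and electrical synapses in a connectome, contacts on different social platforms, and typed relations in a knowledge graph. Such data are modeled as multiplex networks, with one channel for each relation \cite{kivela}.

A basic task is to locate a noisy copy of an $m$-vertex multiplex template in an $n$-vertex multiplex background. Pantazis et al.\ \cite{pantazis}, building on \cite{sussman}, proposed a matched filter for this task. They proved that, given enough informative channels, the global optimum of their objective is the planted copy. Their theorems assume independent errors and do not say whether the optimum can be found efficiently. They list dependent errors, continuous relaxations and the weighting of channels as open directions. Behind these lies one question: \emph{how many channels make the search tractable, when neither the networks nor the errors are ideal?}

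The theory of efficient matching mostly concerns a single random channel. Sparse correlated Erd\H{o}s--R\'enyi (ER) graphs can be matched by tree statistics when the squared correlation exceeds Otter's constant $0.338\ldots$ \cite{mwxy,gms}; see \cite{maier} for graphs of unequal order and \cite{ddl} for a matching low-degree lower bound. Any constant correlation suffices for ER graphs of polynomial degree \cite{dingli} and for dense high-dimensional geometric graphs \cite{hjll}. These analyses rely on the law of the random graph. The guarantee for general inhomogeneous graphs in \cite{dfw} requires vanishing noise, as does the guarantee for the Birkhoff relaxation in \cite{mvvw}. Adversarial corruption was studied statistically in \cite{ameen}. The efficient algorithm of \cite{li} treats dense Gaussian matrices corrupted on a principal minor with $o(n/\log^{20}n)$ rows.

We show that a single number $\theta$, defined in Eq.~\eqref{eq:theta}, answers the question above.
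\begin{itemize}
\item If $\theta>1$, the template can be recovered in polynomial time (Theorem~\ref{thm:main}). The underlying graphs may be sparse or dense, clustered, geometric, highly symmetric or disconnected, and $n$ may be far larger than $m$. An adversary who sees everything may edit a constant fraction of the template's edges.
\item If $\theta<1$, the same task is low-degree hard already for sparse ER channels (Theorem~\ref{thm:lower}).
\end{itemize}
We know of no published polynomial-time guarantee at constant noise that allows arbitrary underlying graphs, or that tolerates a constant fraction of adversarial edits. The results also separate the two error models of \cite{pantazis}. Extra channels help statistically in both, but they can cross the computational threshold in only one.

\vspace{2mm}
\noindent{\bf Notation:} We write $[n]=\{1,\dots,n\}$ and $(n)_v=n(n-1)\cdots(n-v+1)$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\circ$ is the entrywise product. For vectors, $\|\cdot\|$ is the Euclidean norm. A partial matching between $[m]$ and $[n]$ is identified with its $0/1$ matrix. A \emph{fractional matching} is a nonnegative $m\times n$ matrix with row and column sums at most $1$; equivalently, it is a convex combination of partial matchings. Limits are taken as $n\to\infty$.

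\subsection{Multiplex templates on arbitrary skeletons}

\subsubsection{The model}

We separate the underlying graph of a multiplex network from the assignment of its edges to the $c$ channels. The \emph{pattern} of an edge is the vector in $\{0,1\}^c$ recording the channels that contain it.

\begin{defn}\label{def:model}
Fix graphs $\Gamma_H$ on $[m]$ and $\Gamma_G$ on $[n]$, called \emph{skeletons}, and an injection $\pi:[m]\to[n]$. Let $\Gamma_\cap$ be the graph on $[m]$ formed by the edges $e\in\Gamma_H$ with $\pi(e)\in\Gamma_G$. Let $\mu$ be a law on pairs of patterns, with marginals $\mu_H,\mu_G$. For $e\in\Gamma_\cap$, draw the patterns of $e$ and $\pi(e)$ jointly from $\mu$. Draw the patterns of the other edges of $\Gamma_H$ and $\Gamma_G$ from $\mu_H$ and $\mu_G$ respectively. All draws are independent. The results are the \emph{template} ${\bf H}$ and the \emph{background} ${\bf G}$.

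An \emph{edit} changes one vertex pair of ${\bf H}$ or ${\bf G}$ arbitrarily, by changing its pattern or by inserting or deleting it as a skeleton edge.
\end{defn}

The observer receives the edited skeletons and patterns, and must estimate $\pi$. If the empty pattern has probability zero, a skeleton is simply the union of the channels. ER channels arise by taking complete skeletons and allowing the empty pattern.

The model has three kinds of error. The skeletons may disagree in an arbitrary way, the patterns are perturbed at random according to $\mu$, and the edits are chosen last, with knowledge of $\pi$ and of all patterns.

\subsubsection{The signal strength}

Let $\Delta_H,\Delta_G$ be upper bounds on the degrees of the skeletons, and let $\delta$ be the minimum degree of $\Gamma_\cap$. Choose \emph{features} $\varphi_s,\psi_s:\{0,1\}^c\to\R$ for $s\in[r]$. We require that, for $(x,y)\sim\mu$, the variables $\varphi_s(x),\psi_s(y)$ have mean zero and
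\begin{equation}\label{eq:features}
\Ex\,\varphi_s(x)\varphi_t(x)=\Ex\,\psi_s(y)\psi_t(y)=\one\{s=t\},\qquad \Ex\,\varphi_s(x)\psi_t(y)=\sigma_s\one\{s=t\},
\end{equation}
where $\sigma_s\in[0,1]$. Define
\begin{equation}\label{eq:theta}
\chi^2=\sum_{s=1}^r\sigma_s^2,\qquad
\theta=\frac{\delta^2}{\Delta_H\Delta_G}\,\chi^2,\qquad
d=\min_{s}\min\Big\{\frac{\Delta_H}{\|\varphi_s\|_\infty^2},\frac{\Delta_G}{\|\psi_s\|_\infty^2}\Big\}.
\end{equation}
We call $d$ the \emph{effective degree}; note that $d\le\min\{\Delta_H,\Delta_G\}$. The law $\mu$ and the features may depend on $n$, but $r$ is fixed. The features, the $\sigma_s$ and the bounds $\Delta_H,\Delta_G$ are known to the algorithm.

The singular value decomposition of $\mu(x,y)/\sqrt{\mu_H(x)\mu_G(y)}$ always provides fewer than $2^c$ features with
\[
\chi^2=\sum_{x,y}\frac{\mu(x,y)^2}{\mu_H(x)\mu_G(y)}-1 .
\]
This is the $\chi^2$-information between the two patterns of a common edge. If $\mu$ is fixed and $\theta>1$, then $d,\delta,\Delta_H,\Delta_G$ are all of the same order, so $md$ is of the order of the number of edges of $\Gamma_H$.

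For independent channels one may instead use the standardized edge indicators as features. A channel of correlation $\rho_s$ then has $\sigma_s=|\rho_s|$, after a change of sign of $\psi_s$ if needed.

\section{Robust Multiplex Matched Filters}

For $s\in[r]$, let $a^s$ be the symmetric $m\times m$ matrix with entry $\varphi_s(x)/\sqrt{\Delta_H}$ on a skeleton edge of pattern $x$, and $0$ elsewhere. Define the $n\times n$ matrix $b^s$ in the same way from $\psi_s$ and $\Delta_G$. These matrices refer to the data before the edits.

The \emph{nonbacktracking product} of square matrices $M_1,\dots,M_t$ is
\[
\NB(M_1,\dots,M_t)_{ij}=\sum_{\substack{i=i_0,i_1,\dots,i_t=j\\ i_{k-1}\neq i_{k+1}\text{ for }0<k<t}}\ \prod_{k=1}^tM_k(i_{k-1},i_k).
\]
Define operators on $m\times n$ matrices by $K_0X=X$ and
\begin{equation}\label{eq:K}
K_tX=\sum_{w\in[r]^t}\sigma_{w_1}\cdots\sigma_{w_t}\,\NB(a^{w_1},\dots,a^{w_t})\,X\,\NB(b^{w_1},\dots,b^{w_t})^{T}.
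\end{equation}
The form $\langle X,K_1X\rangle$ is a centered multiplex matching objective in the sense of \cite{pantazis}, with channel weights $\sigma_s$. The operator $K_t$ compares walks that spell the same word. Each word carries less signal as $t$ grows, but the number of words grows exponentially, and the second effect wins exactly when $\theta>1$.

Call a random $m\times n$ matrix $X$ \emph{flat} if $\Ex XX^T\preceq I_m$ and $\Ex X^TX\preceq I_n$. Expectations involving such an $X$ are over $X$ alone, with the data held fixed. Every fractional matching is flat, and a flat $X$ has $\Ex\|X\|_F^2\le m$.

Given $\theta_0>1$ and a target error $\eta\in(0,1)$, fix $\ell$ with $\theta_0^{\ell/2}\ge6(\ell+1)^2$, and set
\[
\beta=3(\ell+1)^2\chi^\ell,\qquad C_0=(100r)^\ell,\qquad C_1=2^{\ell+1}\sqrt{\ell+1}\,C_0,\qquad \nu=\frac{\eta^2}{8C_1^2}.
\]
Let $\kappa>0$ be a sufficiently small constant depending on $r,\ell,\eta$. The filter is Algorithm~\ref{alg}.

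\begin{algorithm}[h!]
\begin{algorithmic}
\STATE \textbf{Input}: the edited template and background; parameters as above.
\STATE {\bf 1.} Form the feature matrices of the edited data and clip their eigenvalues to $[-5,5]$, obtaining $\hat a^s,\hat b^s$. Define $\hK_t$ from them by Eq.~\eqref{eq:K}. Set $\tau=\emptyset$.
\FOR{$\lceil r/\kappa\rceil$ rounds}
\STATE {\bf 2.} Maximize $\val(X):=\Ex\langle X,\hK_\ell X\rangle-\beta\,\Ex\|X\|_F^2$, to within $\eta m/8$, over flat $X$ with $\sum_{t=0}^\ell\Ex\|\tau\circ\hK_tX\|_F^2\le\nu m$.
\STATE {\bf 3.} Set $Z=\frac12\tau+\frac{1}{2(\ell+1)C_0^2}\sum_{t=0}^\ell\Ex\big[(\hK_tX)\circ(\hK_tX)\big]$.
\STATE {\bf 4.} Among the rows and columns unused by $\tau$, find a partial matching $\tau'$ of maximum weight for the weights $(\hK_1Z)_{iu}-\kappa$. Set $\tau\leftarrow\tau\cup\tau'$.
\ENDFOR
\STATE \textbf{Output}: any injection $\hat\pi:[m]\to[n]$ extending $\tau$.
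\end{algorithmic}
\caption{Robust multiplex matched filter}\label{alg}
\end{algorithm}

Steps 2 and 3 depend on $X$ only through its second-moment matrix, and every positive semidefinite matrix is such a matrix. So Step 2 is a bounded, strictly feasible semidefinite program of dimension $mn$. Step 4 is a linear assignment problem. The algorithm therefore runs in polynomial time.

Step 4 is a version of the assignment step of \texttt{M-FAQ} \cite{pantazis}, and Step 2 replaces the random restarts used there. Several other ingredients have precedents. Kronecker products of adjacency matrices are standard in spectral alignment \cite{feizi}. Nonbacktracking polynomials were combined with semidefinite programming for robust community detection in \cite{bmr}. Amplifying correlation by summing over words appears in \cite{hjll}, where the letters are guessed seeds.

\subsection{Efficient matchability on arbitrary skeletons}\label{sec:upper}

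Call the pairs $(i,\pi(i))$ \emph{true} and all other pairs in $[m]\times[n]$ \emph{false}. Let $P$ be the projection onto the true entries, and identify $PX$ with a vector in $\R^m$. For $S\subseteq[m]$, let $I_S$ be the partial matching $\{(i,\pi(i)):i\in S\}$. Let $N$ be the adjacency matrix of $\Gamma_\cap$ multiplied by $\chi^2/\sqrt{\Delta_H\Delta_G}$. Its row sums lie between $\lambda:=\chi\sqrt\theta$ and $r$.

Suppose that $\theta\ge\theta_0$ and $d\ge\log^9n$. Since $\chi^2\ge\theta>1$, the choice of $\ell$ gives $\lambda^\ell-\beta\ge\beta\ge1$. In Appendix~\ref{app:estimates} we show that the following three estimates hold with probability $1-o(1)$, simultaneously for all sets of at most $\varepsilon md$ edits. Here $\zeta=C\sqrt\varepsilon+o(1)$, with $C$ depending only on $r$ and $\ell$.

For every flat $X$,
\begin{equation}\label{eq:A}
\val(X)\le C_1\Big(m\sum_{t=0}^\ell\Ex\|P\hK_tX\|^2\Big)^{1/2}+\zeta m .
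\end{equation}
For every $S\subseteq[m]$ and $t\le\ell$,
\begin{equation}\label{eq:B}
\|P\hK_tI_S-N^t\one_S\|\le\zeta\sqrt m .
\end{equation}
For all fractional matchings $Z,Z'$,
\begin{equation}\label{eq:C}
\big|\langle Z',\hK_1Z\rangle-(PZ')^TN(PZ)\big|\le\zeta m .
\end{equation}

By Eq.~\eqref{eq:A}, a solution of large value must point to true pairs. By Eq.~\eqref{eq:B}, such a solution exists whenever the unmatched part of the template is large and nearly disconnected from the matched part. By Eq.~\eqref{eq:C}, the assignment step accepts almost only true pairs. Combining these facts (Appendix~\ref{app:main}) gives our first theorem.

\begin{theorem}\label{thm:main}
For every $r$, $\theta_0>1$ and $\eta\in(0,1)$ there is an $\varepsilon>0$ with the following property. In Definition~\ref{def:model}, let the skeletons, $\pi$ and $\mu$ be arbitrary, subject to $\theta\ge\theta_0$ and $d\ge\log^9n$. Then with probability $1-o(1)$, for every choice of at most $\varepsilon md$ edits, Algorithm~\ref{alg} returns $\hat\pi$ with
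\[
\big|\{i\in[m]:\hat\pi(i)\ne\pi(i)\}\big|\le\eta m .
\]
\end{theorem}

Some error is unavoidable, since the adversary can exchange the neighborhoods of a small fraction of the template vertices.

\subsubsection{Channels in place of random structure}

Suppose that each skeleton edge lies in exactly one of the $c$ channels, chosen uniformly, and that common edges keep their channel. Then $\chi^2=c-1$. Let both skeletons have degree at most $\Delta$, where $\Delta\ge\log^{10}n$, and suppose that each template vertex has at least $\rho\Delta$ common edges. Theorem~\ref{thm:main} applies as soon as
\[
(c-1)\rho^2>1 .
\]
Thus three channels make \emph{every} regular graph of this degree robustly matchable to itself, however symmetric it is. Six channels suffice when half of the edges at every vertex are rewired arbitrarily before the channels are drawn. The size of the background enters only through the condition on $\Delta$.

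\subsection{Hardness below the threshold}\label{sec:lower}

Now let both skeletons be complete, let $\pi$ be uniformly random, and let $m/n\to\alpha\in(0,1]$. Take a fixed number $c$ of independent channels. In channel $s$, corresponding edge indicators are Bernoulli$(p)$ with a fixed correlation $\rho_s\in[0,1]$. This covers the source multiplex (MS) model of \cite{pantazis} with independent ER sources, when the observed channels have a common density. Standardized edge indicators give
\[
\theta\to\theta_*:=\alpha\sum_{s=1}^c\rho_s^2 .
\]

The corruption we use does not look at the data. For each background vertex $u$ and channel $s$, draw an independent count $Y_{u,s}$ with
\begin{equation}\label{eq:mask}
\p(Y_{u,s}=k)=\binom{k+2}{2}(1-q)^3q^k,\qquad \Ex Y_{u,s}=\frac{3q}{1-q}=\gamma\sqrt{np},
\end{equation}
where $\gamma$ is a constant. Then join $u$ in channel $s$ to $Y_{u,s}$ other vertices, chosen independently and uniformly. We call this \emph{masking}. With high probability it adds $O(n\sqrt{np})$ edges, a fraction $O((np)^{-1/2})$ of the total. Its purpose is to hide the degree fluctuations on which tree statistics rely.

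Write $A$, $B$ and $B'$ for the edge indicators of the template, the background and the masked background. Let $\p$ be the law of $(A,B')$, and let $\Q$ be the product of its marginals. A statistic $f$ \emph{strongly separates} the two laws if both of its standard deviations are $o(|\Ex_\p f-\Ex_\Q f|)$. Failure of strong separation at polylogarithmic degree is the standard evidence that no efficient test exists \cite{kwb,ddl}. As in \cite{bjrz}, we let the test depend on the template in any way.

\begin{theorem}\label{thm:lower}
Suppose that $\theta_*<1$. There are constants $\gamma$ and $C$ for which the following holds. Let $np\to\infty$ and $D\ge2$ satisfy $\log D\cdot\log(npD)=o(\log n)$. Then there is an event $\mathcal G$, depending only on $A$ and of probability $1-o(1)$, such that for all large $n$,
\[
\big|\Ex_\p[f\one_{\mathcal G}]\big|\le C\,(\Ex_\Q f^2)^{1/2}
\]
whenever $f(A,B')$ is a polynomial of degree at most $D$ in $B'$ whose coefficients are arbitrary functions of $A$. In particular, no such $f$ strongly separates $\p$ from $\Q$.
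\end{theorem}

The proof is in Appendix~\ref{app:lower}.

In this regime, recovering a constant fraction of $\pi$ is at least as hard as testing. Indeed, one can count the edges preserved by $\hat\pi$ in a channel with $\rho_s>0$. Under $\p$, every linear-sized set of template vertices spans $\Omega(n^2p)$ edges preserved by $\pi$, by Chernoff's bound and a union bound over sets. Under $\Q$, a fixed injection maps $2n$ edges of $A$ into $B$ with probability at most $(e(np)^2/2n)^{2n}=n^{-2n+o(n)}$. So with high probability every injection maps only $O(n\sqrt{np})=o(n^2p)$ edges into $B'$.

\subsubsection{How many channels are enough}

Let $\log^{10}n\le np\le n^{o(1/\log\log n)}$. Here $d\ge(m-1)p$, so Theorem~\ref{thm:main} applies when $\theta_*>1$, and its budget of edits covers masking. When $\theta_*<1$, Theorem~\ref{thm:lower} applies with $D$ any fixed power of $\log n$. In the low-degree framework, robust template search therefore has the sharp threshold
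\[
\frac mn\sum_{s=1}^c\rho_s^2=1 .
\]
With equal correlations, the critical number of channels is $n/(m\rho^2)$. A single channel never exceeds the threshold. For $m=n$, two channels exceed it when $\rho^2>1/2$. Thus a weak adversary moves the threshold away from Otter's constant, much as a monotone adversary moves the statistical threshold for community detection \cite{mpw}.

\subsubsection{Copies of one source do not add up}

In the error multiplex (ME) model of \cite{pantazis}, the background channels are noisy copies of one source graph $W$, and the template channels are noisy copies of an induced subgraph of $W$. Let $W\sim\mathrm{ER}(n,p)$ with $p$ as in Theorem~\ref{thm:lower}, and let $\alpha<1$. Suppose that the error probabilities in each channel depend only on whether the source pair is an edge, and mask $W$ before the background channels are generated.

Theorem~\ref{thm:lower} applies to the two sources, with $c=1$ and $\rho_1=1$. Taking the conditional expectation of a test given the sources increases neither its degree nor its second moment. So the same bound holds for the observed networks, \emph{however many channels there are}.

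\section{Discussion}

The matchability theorems of \cite{pantazis} show that channels accumulate statistical signal. Theorems~\ref{thm:main} and~\ref{thm:lower} show that they also produce a computational transition. Above it, a convex relaxation succeeds on every topology and under globally dependent errors. Weighting the features by their correlations $\sigma_s$ is enough to reach it.

The results have limits. The lower bound concerns low-degree polynomials and is not an unconditional hardness theorem. It shows that the constant $1$ cannot be lowered in general, but particular skeletons may admit better algorithms. Our walk counts need polylogarithmic degree, and it would be interesting to reach large constant degree.

Since $r$ is fixed, $\theta>1$ forces the template and the background to have comparable degrees. Allowing $r$ to grow, as it does in knowledge graphs with many relation types, might remove this restriction. Finally, we have not determined the largest tolerable $\varepsilon$ as a function of $\theta$.

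\appendix
\section{Appendix}

In Sections~\ref{app:nb}--\ref{app:main} we relabel the background so that $\pi(i)=i$, and $C$ denotes constants depending only on $r$ and $\ell$. All entries of $a^s$ and $b^s$ are at most $d^{-1/2}$ in absolute value.

We use the following bound \cite[Corollary 3.12 and Remark 3.13]{bvh}. Let $M$ be a symmetric matrix of order at most $n$ whose upper-triangular entries are independent, centered and bounded by $v_*$, and whose variances sum to at most $v^2$ in every row. Then
\[
\p(\|M\|\ge4v+x)\le n\exp\big(-x^2/(C'v_*^2)\big)
\]
for all $x\ge0$, where $C'$ is universal.

Put $g=\sum_s\sigma_s\,a^s\circ b^s$, with $b^s$ restricted to $[m]\times[m]$. Then $g=PK_1P$ and $\Ex g=N$. We apply the bound to $a^s$ and $b^s$ with $v=1$, $v_*=d^{-1/2}$, and to $g-N$ with $v=r/\sqrt d$, $v_*=2r/d$. With probability $1-o(1)$,
\begin{equation}\label{eq:norms}
\|a^s\|\le5,\quad\|b^s\|\le5\quad(s\in[r]),\qquad\|g-N\|=o(1).
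\end{equation}

\subsection{Nonbacktracking products}\label{app:nb}

Inclusion--exclusion gives
\[
\NB(M_1,\dots,M_t)=\sum_{J\subseteq[t-1]}(-1)^{|J|}W_J,
\]
where $W_J$ sums over all walks with $i_{k-1}=i_{k+1}$ for every $k\in J$. Group the steps into \emph{blocks}, putting steps $k$ and $k+1$ together when $k\in J$. Within a block the walk alternates between two vertices, so $W_J$ is an ordinary product with one matrix for each block.

For a block of $j$ steps beginning at step $k$, form $M_k\circ M_{k+1}^T\circ M_{k+2}\circ\cdots$ with $j$ factors. If $j$ is odd, this is the matrix of the block. If $j$ is even, the matrix of the block is the diagonal matrix of its row sums. The latter is the diagonal part of $M'M_{k+j-1}$, where $M'$ is the entrywise product of the first $j-1$ factors.

We have $\|M\circ M'\|\le\|M\|\|M'\|$ and $\|M\circ M'\|_F\le\|M\|_F\|M'\|$, and taking the diagonal part increases neither norm. Hence, for each $j\in[t]$,
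\begin{equation}\label{eq:nb}
\|\NB(M_1,\dots,M_t)\|\le2^t\prod_k\|M_k\|,\qquad
\|\NB(M_1,\dots,M_t)\|_F\le2^t\|M_j\|_F\prod_{k\ne j}\|M_k\| .
\end{equation}

An entry of $K_t$ is a sum over pairs of nonbacktracking walks, $(i_k)$ in the template and $(u_k)$ in the background. Call $(i_k,u_k)$ the \emph{state} at time $k$. For $\omega\in\{\T,\F,*\}^{\{0,\dots,t\}}$, let $K[\omega]$ be the part of this sum in which the state at each time $k$ is true, false or unrestricted, as $\omega_k$ prescribes. Norms of such operators are taken with respect to the Frobenius norm on matrices.

\begin{lemma}\label{lem:cut}
Assume Eq.~\eqref{eq:norms}, and let $t\le\ell$. Then $\|K[\omega]\|\le2^{\ell+1}C_0$. If $\omega_k=\T$, then
\[
\big\|K[\omega_0\cdots\omega_t]-K[\omega_0\cdots\omega_k]\,K[\omega_k\cdots\omega_t]\big\|\le C\sqrt{\log n/d}.
\]
\end{lemma}

\begin{proof}
For uniform $\xi\in\{\pm1\}^n$ we have $\one\{i=u\}=\Ex\,\xi_i\xi_u$ and $\one\{i\ne u\}=1-\Ex\,\xi_i\xi_u$. Use an independent sign vector for each time. Then $K[\omega]$ is a signed sum of at most $2^{t+1}$ averages of operators of the form \eqref{eq:K}, in which the feature matrices are multiplied by diagonal sign matrices. Each such operator has norm at most $r^t10^t10^t\le C_0$ by Eq.~\eqref{eq:nb}. This proves the first claim.

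The second claim is trivial for $k\in\{0,t\}$. Otherwise, the product differs from $K[\omega]$ only in that both walks may backtrack at time $k$. In each nonbacktracking product, this removes the terms $W_J$ with $k\in J$. It suffices to show that, for such $J$, the block containing steps $k$ and $k+1$ has small expected norm.

If the block has at least three steps, its absolute row and column sums are at most $25d^{-1/2}$, by Cauchy--Schwarz on two of its factors. If it has two steps, it is diagonal, with entries $\pm\sum_j\xi_ja^s_{ij}a^{s'}_{ij}$ or the analogue for $b$, where $\xi$ is the sign vector of time $k$. The squared coefficients sum to at most $25/d$. By Hoeffding's inequality, the expected maximum of these entries in absolute value is at most $C\sqrt{\log n/d}$.
\end{proof}

\subsection{Walks through false states}

\begin{lemma}\label{lem:trace}
With probability $1-o(1)$ we have $\|K[\F^{\ell+1}]\|\le\beta$, and $\|K[\T\F^{t-1}\T]\|=o(1)$ for $2\le t\le\ell$.
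\end{lemma}

\begin{proof}
Let $M$ be one of these operators and $t$ its number of steps. It is symmetric. Put $k=\lceil\log n\rceil$ and $L=2kt$. Then $\Ex\tr M^{2k}$ is a sum over words $w\in[r]^L$ and over pairs of closed walks of length $L$, one in each skeleton. Each walk consists of $2k$ nonbacktracking segments of length $t$, and no two consecutive states are both true. A term vanishes unless every edge that it uses is traversed at least twice in total. We consider only such terms.

Read the template walk first and the background walk second. Call a step \emph{fresh} if it reaches a vertex not seen before, and call its edge a \emph{tree edge}. The tree edges form a forest. Call the second traversal of a tree edge a \emph{return}, and call all remaining steps \emph{special}. Let $z$ be the number of special steps. The \emph{shape} of the pair of walks is its class under relabeling of the vertices.

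\emph{Counting shapes.} We adapt the encoding of \cite{fk,vu}. There are at most $(2L)^{2z}$ choices for the times and destinations of the special steps, and at most $2L$ for the start of the second walk. Inside a segment, a fresh step cannot be followed by a return, since that would backtrack. So each of the at most $4k+z$ maximal runs of nonspecial steps inside a segment consists of returns followed by fresh steps. This gives at most $(t+1)^{4k+z}$ choices.

It remains to specify where the returns go. Call a tree edge \emph{open} if it has been traversed exactly once so far, and let $\deg_o(y)$ be the number of open edges at $y$. A return from $y$ is determined unless $\deg_o(y)\ge2$. Consider
\[
\Phi=\sum_y\max\big\{0,\ \deg_o(y)-2+\one\{y\text{ is the current vertex}\}\big\},
\]
which starts at $0$. A fresh step leaves $\Phi$ unchanged. A return does not increase it, and an undetermined return decreases it. A special step, or the jump to the second walk, increases it by at most $1$. So at most $z+1$ returns are undetermined, and each has at most $2L$ choices. In total there are at most $(t+1)^{4k}(2L)^{4z+2}$ shapes.

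\emph{Summing over vertices.} Fix a shape and a word. The expectation factors over distinct edges. Consider an edge traversed $j\ge2$ times, and let $\Delta',\Delta''\in\{\Delta_H,\Delta_G\}$ be the degree bounds for the walks making its first two traversals. By Cauchy--Schwarz, its factor is at most $(\Delta'\Delta'')^{-1/2}d^{-(j-2)/2}$ in absolute value. For a tree edge, the new endpoint has at most $\min\{\Delta',\Delta''\}\le(\Delta'\Delta'')^{1/2}$ choices. For any other edge we use $(\Delta'\Delta'')^{-1/2}\le1/d$. The starting vertices have at most $n^2$ choices. So the sum over vertices is at most $n^2d^{-z/2}$.

\emph{Summing over words.} Join two distinct times in $[L]$ if some edge is traversed exactly twice, once at each of them. By Eq.~\eqref{eq:features}, a term vanishes unless $w$ is constant on each component of this graph. A component of size $j\ge2$ contributes $\sum_s\sigma_s^j\le\chi^j$. An isolated time contributes $\sum_s\sigma_s\le\sqrt r\chi$.

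There are two kinds of isolated time. In the first, both steps use edges traversed at least three times. Such edges account for at most $3z$ steps, and hence for at most $3z/2$ times of this kind. In the second, both walks use the same edge, and this edge is used at no other time. They then cross it in opposite directions, because consecutive states are not both true.

Let $j<j'$ be consecutive times of the second kind. Follow the template walk through steps $j,\dots,j'$, and then follow the background walk backwards through steps $j'-1,\dots,j+1$. This is a closed walk that uses the edge of time $j$ exactly once, so it does not lie in a forest. Hence a special step occurs at some time in $[j,j']$. Each time lies in at most two such intervals, so there are at most $2z+1$ times of the second kind. The sum over words is therefore at most $\chi^Lr^{2z+1}$.

\emph{Conclusion.} Put $x=(2L)^4r^2d^{-1/2}$, which is $o(1)$ since $d\ge\log^9n$. The three bounds give
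\[
\Ex\tr M^{2k}\le4rL^2n^2\,\big((t+1)^2\chi^t\big)^{2k}\sum_zx^z .
\]
As $L^2n^23^{-2k}\to0$, Markov's inequality proves the first claim.

For $M=K[\T\F^{t-1}\T]$, each of the $2k$ pairs of segments consists of two different nonbacktracking walks with the same endpoints. These cannot both lie in a forest, so $z\ge2k$. Markov's inequality now gives $\|M\|\le3(t+1)^2\chi^tx=o(1)$ with probability $1-o(1)$.
\end{proof}

\subsection{Proof of Eqs.~\eqref{eq:A}--\eqref{eq:C}}\label{app:estimates}

Work on the events of Eq.~\eqref{eq:norms} and Lemma~\ref{lem:trace}.

\emph{The effect of the edits.} An edit changes two entries of each feature matrix, each by at most $2d^{-1/2}$. Clipping is the Frobenius projection onto the convex set of symmetric matrices of norm at most $5$, and this set contains the unedited matrix. Hence $\|\hat a^s-a^s\|_F^2\le8\varepsilon m$, and likewise for $b^s$. By Eq.~\eqref{eq:nb} and multilinearity, each nonbacktracking product changes by at most $C\sqrt{\varepsilon m}$ in Frobenius norm.

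If $X$ is flat and $U,V$ are fixed matrices, then
\[
\Ex\|UXV^T\|_F^2\le\min\big\{\|U\|_F^2\|V\|^2,\ \|U\|^2\|V\|_F^2\big\}.
\]
Also, $UXV^T$ is flat if $\|U\|,\|V\|\le1$, and convex combinations of flat matrices are flat. So for every flat $X$ and $t\le\ell$,
\begin{equation}\label{eq:stable}
\Ex\|(\hK_t-K_t)X\|_F^2\le C\varepsilon m,\qquad\text{and}\qquad C_0^{-1}\hK_tX\text{ is flat}.
\end{equation}
It therefore suffices to prove the three estimates with $K_t$ in place of $\hK_t$ and with $\zeta=o(1)$.

\emph{Eq.~\eqref{eq:A}.} Split the walks according to the time of their first true state. By Lemma~\ref{lem:cut}, in operator norm,
\[
K_\ell=K[\F^{\ell+1}]+\sum_{k=0}^\ell K[\F^k\T]\,PK_{\ell-k}+o(1).
\]
The estimate follows from $\|K[\F^{\ell+1}]\|\le\beta$, $\|K[\F^k\T]\|\le2^{\ell+1}C_0$ and Cauchy--Schwarz.

\emph{Eq.~\eqref{eq:B}.} The operator $PK_tP$ is the sum of $K[\omega]$ over all $\omega\in\{\T,\F\}^{t+1}$ that begin and end with $\T$. Cut each term at every $\T$, using Lemma~\ref{lem:cut}. A term containing an $\F$ then has a factor of norm $o(1)$, by Lemma~\ref{lem:trace}. Hence $PK_tP=g^t+o(1)=N^t+o(1)$.

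\emph{Eq.~\eqref{eq:C}.} By bilinearity we may take $Z,Z'$ to be partial matchings. Then $\langle Z',K_1Z\rangle$ is the sum of the terms $\sum_s\sigma_sa^s_{ij}b^s_{uv}$ over $(i,u)\in Z'$ and $(j,v)\in Z$. A term has mean zero unless $\{i,j\}=\{u,v\}$. The terms with $u=i$ and $v=j$ have total mean $(PZ')^TN(PZ)$. There are at most $m$ terms with $u=j$ and $v=i$, and they contribute at most $rm/d$.

Each term is at most $r/d$ in absolute value, and the variances sum to at most $r^2m/d$. A term involves at most two vertex pairs, and each pair occurs in at most four terms. So the terms can be split into seven independent families. By Bernstein's inequality, for $x\le1$ a deviation of $xm$ from the mean has probability at most $14\exp(-x^2md/C)$. Take $x=d^{-1/4}$ and a union bound over the at most $(n+1)^{2m}$ choices of $Z,Z'$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

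We choose $\kappa$ small in terms of $r,\ell,\eta$. We then choose $\varepsilon$ small and $n$ large, so that $\zeta$ is as small as we wish in terms of $\kappa$. By Eq.~\eqref{eq:stable}, the matrix $Z$ of Step 3 is a fractional matching. Write $z=PZ$.

\emph{Few false pairs are accepted.} Every pair of $\tau'$ has nonnegative weight. Applying Eq.~\eqref{eq:C} to the false part of $\tau'$ shows that it has at most $\zeta m/\kappa$ pairs. So at all times $\tau$ has at most $f:=\lceil r/\kappa\rceil\zeta m/\kappa$ false pairs, and $f/m$ is as small as we wish.

\emph{The matrix $Z$ points to unmatched vertices.} At the start of a round, let $U=\{i:(i,i)\in\tau\}$ and $S=[m]\setminus U$. Suppose that $|S|>\eta m$. We claim that
\begin{equation}\label{eq:progress}
\one_S^TNz\ge3\kappa m .
\end{equation}
Since $z\ge\one_U/2$, this holds if $\one_U^TN\one_S\ge6\kappa m$. So assume that $\one_U^TN\one_S<6\kappa m$.

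A walk from $U$ to $S$ must cross between them at some step. Hence $\one_U^TN^t\one_S\le tr^{t-1}\cdot6\kappa m$. The entries of $N^t\one_S$ are at most $r^t$, and those of $\hK_tI_S$ are at most $C_0$ in absolute value. By Eq.~\eqref{eq:B},
\begin{align*}
\sum_{t=0}^\ell\|\tau\circ\hK_tI_S\|_F^2&\le C(\kappa m+\zeta^2m+f)\le\nu m,\\
\val(I_S)&\ge(\lambda^\ell-\beta)|S|-C\kappa m-\zeta m\ge\tfrac78\eta m .
\end{align*}
Thus $I_S$ is feasible in Step 2, and the computed $X$ has $\val(X)\ge\frac34\eta m$. By Eq.~\eqref{eq:A},
\[
\sum_{t=0}^\ell\Ex\|P\hK_tX\|^2\ge\frac{\eta^2m}{4C_1^2}=2\nu m .
\]
The constraint in Step 2 shows that the coordinates in $U$ contribute at most $\nu m$. Therefore
\[
\sum_{i\in S}z_i\ge\frac{\nu m}{2(\ell+1)C_0^2}\ge9\kappa m .
\]
As $0\le z_i\le1$ and $\lambda\ge1$, we obtain $\one_S^TNz\ge\lambda\sum_{i\in S}z_i-\one_U^TN\one_S\ge3\kappa m$. This proves Eq.~\eqref{eq:progress}.

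\emph{The assignment step makes progress.} Let $S'$ consist of those $i\in S$ for which row $i$ and column $i$ are both unused by $\tau$. Then $|S\setminus S'|\le2f$. By Eqs.~\eqref{eq:C} and~\eqref{eq:progress}, the weight of $I_{S'}$ in Step 4 is at least
\[
3\kappa m-2rf-\zeta m-\kappa m\ge(\kappa+\zeta)m .
\]
Hence $\langle\tau',\hK_1Z\rangle\ge(\kappa+\zeta)m$. The entries of $Nz$ are at most $r$, so Eq.~\eqref{eq:C} shows that $\tau'$ contains at least $\kappa m/r$ true pairs.

Every round that starts with $|S|>\eta m$ thus adds at least $\kappa m/r$ vertices to $U$. Pairs are never removed, so $|S|\le\eta m$ after $\lceil r/\kappa\rceil$ rounds. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Choose $\gamma\ge10$ so that $y:=\sqrt{10/\gamma}$ satisfies $\theta_*(1+2y)^2<1$. Constants may now depend on $c,\alpha,\gamma$ and the $\rho_s$. The hypothesis implies that $D$ and $np$ are $n^{o(1)}$. Put $\varpi=\sqrt{p/(1-p)}$.

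In this section an \emph{edge} is a vertex pair together with a channel, and a \emph{graph} $S$ is a set of edges. We write $v(S)$ for its number of endpoints, $\aut(S)$ for its number of channel-preserving automorphisms, and $\rho_S$ for the product of the correlations of its edges. A \emph{leaf} is a vertex on exactly one edge. A \emph{stem} is a vertex that is adjacent to a leaf and is not itself a leaf. Let $b(S)$ be the number of stems.

Let $h_S(B)=\prod_{e\in S}(B_e-p)/\sqrt{p(1-p)}$, and define $h_S(A)$ likewise. Each of these families is orthonormal. Let $\Lambda_S$ be the average of $h_{\phi S}(B)$ over all injections $\phi$ of the vertices of $S$ into $[n]$. For a function $V$ of $B$ and the masking variables, put $\|V\|_*=\|\Ex[V\mid B']\|_{L^2}$. This is a Hilbert seminorm.

Averaging $f$ over the masking gives a polynomial of degree at most $D$ in $B$. Given $A$ and $\pi$, the mean of $h_{\pi S}(B)$ is $\rho_Sh_S(A)$, and all other basis functions have mean zero. Hence
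\[
|\Ex_\p[f\mid A]|\le\Ex_\Q[f^2\mid A]^{1/2}\,\mathrm{Adv}(A),\qquad
\mathrm{Adv}(A):=\Big\|\sum_{|S|\le D}\rho_Sh_S(A)\Lambda_S\Big\|_*,
\]
where $S$ ranges over graphs on $[m]$. By Cauchy--Schwarz it suffices to find $\mathcal G$ with $\Ex[\one_{\mathcal G}\mathrm{Adv}(A)^2]=O(1)$.

The last assertion of the theorem then follows as well. A strongly separating $f$ can be normalized so that $\Ex_\Q f^2\to0$ and $\Ex_\p(f-1)^2\to0$, which forces $\Ex_\p[f\one_{\mathcal G}]\to1$.

\subsubsection{Masking suppresses leaves}

\begin{lemma}\label{lem:leaf}
For large $n$ and $|S|\le D$, we have $\|\Lambda_S\|_*^2\le y^{4b(S)}\aut(S)/(n)_{v(S)}$.
\end{lemma}

\begin{proof}
Let $Y$ have the law \eqref{eq:mask}, and set
\[
\varsigma(k)=\frac{\p(Y=k-1)}{\p(Y=k)}-1=\frac{k}{q(k+2)}-1 .
\]
Then $\Ex[\varsigma(Y)G(Y)]=\Ex[G(Y+1)-G(Y)]$ for every bounded $G$. In particular $\varsigma(Y)$ has mean zero. Its variance $\mathcal I$ satisfies
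\[
\mathcal I\le\frac4{q^2}\,\Ex\frac1{(Y+1)(Y+2)}=\frac{2(1-q)^2}{q^2}=\frac{18}{\gamma^2np}.
\]

We replace leaves by factors $\varsigma(Y_{u,s})$, one at a time. A \emph{mark} on $S$ is a pair $(x,s)$ consisting of a vertex of $S$ and a channel. For a set $M$ of marks, let $\Lambda_{S,M}$ be the average over $\phi$ of
\[
h_{\phi S}(B)\prod_{(x,s)\in M}\varsigma(Y_{\phi x,s})/\sqrt{\mathcal I}.
\]
Let $S^M$ be obtained from $S$ by attaching a new leaf to $x$ in channel $s$ for each mark $(x,s)$. Automorphisms of $S$ that preserve $M$ extend to $S^M$. So orthonormality gives $\|\Lambda_{S,M}\|_*^2\le\aut(S^M)/(n)_{v(S)}$.

Let $\mathfrak b_j$ be the supremum of
\[
\|\Lambda_{S,M}\|_*\sqrt{(n)_{v(S)}/\aut(S^M)}
\]
over all $(S,M)$ with $|S|+|M|\le D$ in which some $j$ unmarked leaves are attached to $j$ distinct unmarked stems. An empty supremum is $0$. The sequence $\mathfrak b_j$ is nonincreasing and $\mathfrak b_0\le1$. Set $\mathfrak b_{-1}=1$.

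Take such a pair with $j\ge1$, and put $v=v(S)$. Let $e$ be one of the $j$ leaf edges, with stem $x$ and channel $s$. Fix an injection $\phi$ of the $v-1$ vertices of $S-e$, and let $W$ be the corresponding term of $\Lambda_{S-e,M}$. Increasing $Y_{\phi x,s}$ by one adds a uniform channel-$s$ edge at $\phi x$. So for every function $G$ of $B'$,
\[
\Ex[W\varsigma(Y_{\phi x,s})G(B')]=\frac1{n-1}\sum_{e'}\Ex\big[W\,(G(B'\cup e')-G(B'))\big],
\]
where $e'$ ranges over these $n-1$ edges. Condition on everything except $B_{e'}$. The summand equals $\varpi^{-1}\Ex[Wh_{e'}(B)G(B')]$ if $e'\notin\phi(S-e)$, and equals $-\Ex[WG(B')]$ otherwise.

Now average over $\phi$, and separate the $n-v+1$ edges $e'$ that leave the image of $\phi$. Up to a function of seminorm zero,
\[
(n-v+1)\Lambda_{S,M}=\varpi(n-1)\sqrt{\mathcal I}\,\Lambda_{S-e,\,M+(x,s)}-\sum_{e'\notin S}\Lambda_{S-e+e',\,M}+\varpi\sum_{e'\in S}\Lambda_{S-e,\,M}.
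\]
Here $e'$ ranges over the channel-$s$ edges from $x$ to the other vertices of $S-e$.

All graphs on the right have $v-1$ vertices. The first term has the same graph $S^M$ and retains $j-1$ of the chosen leaves. There are at most $2D$ other terms, and each retains at least $j-2$ of them. For each of these, the relevant automorphism count is at most $(2D)^2\aut(S^M)$, because the automorphisms that fix both ends of $e'$ extend to $S^M$. Using $n-v+1\ge n/2$ and $\varpi^2\le2p$, we get
\[
\mathfrak b_j\le2\sqrt{np\mathcal I}\;\mathfrak b_{j-1}+\frac{6D^2}{\sqrt n}\,\mathfrak b_{j-2}\le\frac9\gamma\,\mathfrak b_{j-1}+o(1)\,\mathfrak b_{j-2}.
\]
By induction, $\mathfrak b_j\le(10/\gamma)^j=y^{2j}$ for large $n$. Take $M=\emptyset$ and $j=b(S)$.
\end{proof}

\subsubsection{Removing dense subgraphs}

We adapt the truncation of Ding, Du and Li \cite{ddl}. Put $F=npD$ and $\vartheta=40\log F/\log n$, so that $\vartheta\log D=o(1)$. Let
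\[
\Psi(S)=(1-\vartheta)|S|-v(S).
\]
Call $S$ \emph{dense} if $\Psi(S)>0$, and \emph{admissible} if it has no dense subgraph. Let $\mathcal G$ be the event that $A$ contains no dense graph with at most $D$ edges. The expected number of such graphs with $k$ edges and $v$ vertices is at most $n^v(cD^2p)^k\le(cF^{-38})^k$. Summing over $v<k$ and $k\ge1$ gives $\p(\mathcal G)=1-o(1)$.

Expand $h_S(A)$ into monomials $\prod_{e\in W}A_e$. On $\mathcal G$, those with inadmissible $W$ vanish. Expanding the others back into the orthonormal basis gives, on $\mathcal G$,
\[
h_S(A)=\sum_{R\subseteq S}\mathfrak m(R,S)\,\varpi^{|S\setminus R|}h_R(A),\qquad
\mathfrak m(R,S)=\sum_{\substack{R\subseteq W\subseteq S\\ W\text{ admissible}}}(-1)^{|S\setminus W|}.
\]
The coefficient vanishes unless $R$ is admissible. By orthonormality,
\begin{equation}\label{eq:adv}
\Ex[\one_{\mathcal G}\mathrm{Adv}(A)^2]\le\sum_{R\text{ admissible}}\Big\|\sum_{S\supseteq R,\ |S|\le D}\rho_S\,\mathfrak m(R,S)\,\varpi^{|S\setminus R|}\Lambda_S\Big\|_*^2 .
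\end{equation}

Suppose that $S\ne R$ and $\mathfrak m(R,S)\ne0$. Put $j=|S\setminus R|$ and $i=v(S)-v(R)$. Every edge of $S\setminus R$ lies in a minimal dense subgraph of $S$, since otherwise toggling that edge cancels the terms of $\mathfrak m(R,S)$ in pairs. If $S'$ is minimal dense and $S'\not\subseteq W$, then
\[
\Psi(W\cup S')-\Psi(W)\ge\Psi(S')-\Psi(W\cap S')>0 .
\]
Adding these subgraphs to $R$ one at a time yields $\Psi(S)>\Psi(R)$, that is, $j-i>\vartheta j$.

Let $w(S)=\rho_S\,y^{2b(S)}\sqrt{\aut(S)/(n)_{v(S)}}$, which bounds $\rho_S\|\Lambda_S\|_*$ by Lemma~\ref{lem:leaf}. The new edges touch at most $2j$ vertices, so $b(S)\ge b(R)-2j$. The automorphisms of $S$ that fix those vertices restrict injectively to automorphisms of $R$, so $\aut(S)\le(2D)^{2j}\aut(R)$. Therefore
\[
w(S)\le w(R)\,(2Dy^{-4})^j(2/n)^{i/2}.
\]
Given $i$ and $j$, there are at most $n^i(4cD^2)^j$ choices of $S$, and $|\mathfrak m(R,S)|\varpi^j\le(8p)^{j/2}$. So the terms with $S\ne R$ in the inner sum of Eq.~\eqref{eq:adv} have total seminorm at most
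\[
w(R)\sum_{j\ge1}j\,(CF^3)^jn^{-\vartheta j/2}=w(R)\sum_{j\ge1}j\,(CF^{-17})^j=o(1)\,w(R).
\]
An isomorphism class $[R]$ has $(m)_{v(R)}/\aut(R)$ copies on $[m]$. Writing $\alpha_n=m/n$, we conclude that
\begin{equation}\label{eq:sum}
\Ex[\one_{\mathcal G}\mathrm{Adv}(A)^2]\le(1+o(1))\sum_{\substack{[R]\text{ admissible}\\|R|\le D}}\rho_R^2\,\alpha_n^{v(R)}\,y^{4b(R)} .
\end{equation}

\subsubsection{Counting graphs with few stems}

The summand in Eq.~\eqref{eq:sum} is multiplicative over connected components. A connected admissible graph with $k\ge1$ edges has at least $(1-\vartheta)k$ vertices. Its weight is therefore at most $(\theta_*+o(1))^k$, which is bounded away from $1$. The sum is at most the product of $(1-\text{weight})^{-1}$ over the connected classes. So it suffices to bound the total weight of the connected classes. Those with one edge contribute at most $1$.

Let $R$ be connected and admissible, with $2\le k\le D$ edges and $b$ stems. Put $x=k-v(R)+1$, so that $0\le x\le1+\vartheta k$. Take a rooted spanning tree on the vertices that are not leaves of $R$. Record its depth-first tour with the letters \emph{down} and \emph{up}. At the first visit to each stem, insert one letter \emph{leaf} for each adjacent leaf. The class of $R$ is determined by this word, by the $x$ remaining edges, and by the channels of all edges.

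The word has length at most $2k$. A vertex of degree one in the spanning tree is a stem or an endpoint of a remaining edge. So the tour has at most $2(b+2x)$ runs of equal letters, and the insertions add at most $2b$. Hence $y^{4b}\le y^{\text{runs}-4x}$.

The sum of $y^{\text{runs}}$ over all nonempty words of length at most $2k$ on three letters is at most $6k(1+2y)^{2k}$. The remaining edges have at most $(k+1)^{2x}$ choices. Summing $\rho_R^2$ over the channels gives $(\sum_s\rho_s^2)^k$. So the connected classes with $k$ edges have total weight at most
\[
6k\,\Big((1+2y)^2\alpha_n\sum_s\rho_s^2\Big)^k\sum_{0\le x\le1+\vartheta k}\Big(\frac{(k+1)^2}{\alpha_ny^4}\Big)^x\le Ck^3\big(\theta_*(1+2y)^2+o(1)\big)^k ,
\]
where we used $k\le D$ and $\vartheta\log D=o(1)$. By the choice of $\gamma$, the sum of these bounds over $k$ is $O(1)$. Hence Eq.~\eqref{eq:sum} is bounded, and the theorem follows. \qed

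\end{document}
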